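# Planning Within Coverage: Multi-Turn Inference-Time Alignment in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that optimizes a learned reward model must stay close to the base policy on which the model was fit, or it will exploit the model's errors. For a single response the tradeoff is understood. If the model has root mean squared error $\eta$, the best possible regret against policies with coverage coefficient $C$ is of order $\eta\sqrt C$, and rejection sampling attains it. In a stochastic multi-turn environment, whole trajectories cannot be selected in this way, and general planning methods have cost exponential in the horizon $H$. We show that regret $5\eta\sqrt C$ is attainable in every such environment at cost $(H/\eta)^{O(\log^5(1/\eta))}$. The planner uses only samples from the base policy, a simulator, and the reward model. Its cost does not depend on the number of states or actions. The main theorem is that one can come within $\varepsilon$ of every policy whose likelihood ratio to the base policy is at most $C$, *while keeping one's own likelihood ratio below $(1+\gamma)C$*. For each fixed $\gamma>0$ the cost is quasi-polynomial, and polynomial cost is impossible.

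## 1 Introduction

Inference-time alignment spends computation to improve the output of a base policy, as judged by a reward model. The model is reliable only on average over outputs of the base policy, so a search that strays too far finds outputs with high predicted reward and low true reward. Huang et al. (2025) determined what is achievable for a single response. If the model has root mean squared error $\eta$, then regret of order $\eta\sqrt C$ against policies of coverage $C$ is unavoidable, and $\chi^2$-regularized rejection sampling achieves it.

Many agents act over several turns and receive random replies from tools or users. With deterministic replies, an episode is one long response and the single-turn theory applies. With random replies it does not. A simulated trajectory may score well through good actions or through good luck, and only the actions can be repeated. The agent needs a rule for reacting to observations that it has never simulated. Sparse sampling (Kearns et al., 2002) supplies such rules independently of the size of the state space, at a cost exponential in the horizon.

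Reward error adds a second difficulty. Matching the predicted reward of the covered policies is no longer enough: the agent must itself remain covered. This restriction applies to the whole trajectory, so deviating from the base policy early leaves less room to deviate later.

We ask whether the optimal single-turn regret can be attained in stochastic multi-turn environments without exponential cost and without assumptions on value functions. To our knowledge this question was open. We answer it affirmatively.

### 1.1 Results

Our main contribution is the planner $\mathsf{PriceScaling}$ (Theorem 3.1). It comes within $\varepsilon$ of every policy with trajectory likelihood ratio at most $C$, and its own ratio is at most $(1+\gamma)C$. For fixed $\gamma$ its cost is $(HC/\varepsilon)^{O(\log^5(C/\varepsilon))}$. This is polynomial in the horizon for fixed $C$ and $\varepsilon$, and quasi-polynomial in all three parameters together.

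The planner keeps primal and dual solutions for every history and every remaining coverage budget, and evaluates them only on demand. Each phase halves their duality gap. If extra coverage is valuable, a slight relaxation of the constraint closes the gap. Otherwise the old dual solution removes most of the environment's noise, and polylogarithmically many rounds of exponential weights suffice.

In Section 4 we deduce regret $5\eta\sqrt C$ under an imperfect reward model (Corollary 4.1), which is optimal up to a constant factor. We also give examples explaining the form of the guarantee, including one that rules out polynomial cost.

### 1.2 Related work

The closest work is Huang et al. (2025). We use their formulation and their $\chi^2$-regularized objective. Our contribution is a method for optimizing that objective, up to a constant factor in the penalty, under stochastic dynamics. Beirami et al. (2025) and Sriraman and Block (2026) analyze best-of-$N$ for a single response, and Bhandari et al. (2026) study its use at each turn. Foster et al. (2025) give efficient multi-turn algorithms when the optimal regularized value function is linear.

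Without function approximation, Grill et al. (2019) and Beck et al. (2023) plan at cost polynomial in $1/\varepsilon$ for a fixed discount factor. These bounds are not polynomial in the effective horizon. For optimal stopping, Chen and Goldberg (2018) obtain cost polynomial in the horizon and exponential in a power of $1/\varepsilon$. We follow them in controlling the depth of nested simulation. AmaniHamedani et al. (2026) iterate primal and dual improvements for Bayesian optimal stopping.

Our dual variables are the martingale penalties of Rogers (2002) and Brown et al. (2010). Running exponential weights at every state follows Even-Dar et al. (2009). The phase structure resembles cost scaling for network flows (Goldberg and Tarjan, 1990).

## 2 Preliminaries

An episode has $H$ turns. In each turn the agent takes an action, and the environment returns an observation whose distribution may depend on the entire history. Actions and observations lie in arbitrary standard Borel spaces. A complete trajectory has reward $R\in[0,1]$. A policy $\pi$ induces a trajectory law $\mathbb P^\pi$ and has value $J(\pi)=\mathbb E^\pi[R]$.

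We are given a base policy $\mu$, and consider policies that have densities with respect to it. Let $L_h^\pi$ be the product of the ratios $\pi/\mu$ over the first $h$ actions. Then $L^\pi=L^\pi_H$ equals $d\mathbb P^\pi/d\mathbb P^\mu$.

**Definition 2.1 (Coverage).** A policy is *$C$-covered* if $L^\pi\le C$ almost surely, in which case $L_h^\pi\le C$ for all $h$. Its *coverage coefficient* is $\chi(\pi)=\mathbb E^\pi[L^\pi]=\mathbb E^\mu[(L^\pi)^2]$.

**Definition 2.2 (Planner).** A planner plays one real episode. At any history it has seen or simulated, it may sample an action from $\mu$, simulate the response to an action, or evaluate $R$ if the history is complete. Its *cost* is the worst-case number of these calls and of elementary operations on real numbers. Its value and coverage are those of the law of its real trajectory.

Most of our argument takes place on a complete binary tree of depth $d$, with rewards $R\in[0,1]$ at the leaves. Each internal node $t$ is a *decision node* or a *chance node*, and has children $t_1,t_2$. We write $\mathbb E_t$ for expectation over a uniformly random path from $t$. Functions inside $\mathbb E_t$ are evaluated at the final leaf unless we indicate otherwise.

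**Definition 2.3 (Flows and prices).** Consider functions on the subtree of $t$ whose value at each internal node is the mean of their values at its children. Such a function is a *flow* if it is nonnegative and agrees on the two children of every chance node. It is a *price function* if it agrees on the two children of every decision node.

A flow $x$ with value $1/C$ at the root describes a policy with likelihood ratio $Cx$. At a decision node $t$, this policy moves to $t_j$ with probability $x(t_j)/(2x(t))$.

If $x$ is a flow and $g$ is a price function, at most one of them changes at each step. Hence $\mathbb E_t[xg]=x(t)g(t)$. Writing $\Psi_t(g)=\mathbb E_t(R-g)_+$, we obtain

$$\mathbb E_t[x^*R]\le x^*(t)g(t)+\Psi_t(g)\qquad\text{for every flow }x^*\le1.\tag{1}$$

**Definition 2.4 (Certificates).** A *certificate* at $t$ is a triple $(x,g,\psi)$ consisting of a flow, a price function, and a number $\psi\ge\Psi_t(g)$. Its *mass* is $x(t)$, its *price* is $g(t)$, and its *gap* is
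$$x(t)g(t)+\psi-\mathbb E_t[xR].$$
It is *$(A,\delta,z)$-good* if $x\le A$ and its gap is at most $\delta x(t)+z$.

Two operations preserve goodness, since both average the gaps. We can *mix* certificates of equal mass at the same node by taking a convex combination. We can also *join* certificates at $t_1,t_2$ into one at $t$. A join requires equal masses if $t$ is a chance node, and equal prices if $t$ is a decision node.

**Definition 2.5 (Tables).** An *$(A,\delta,z)$-table* assigns to each node $t$ a concave piecewise linear function $D_t$ on $[0,1]$. For every $q\in[0,1]$ and every supergradient $u\in\partial D_t(q)$, it provides an $(A,\delta,z)$-good certificate at $t$ with mass $q$, price $u$, and $\psi=D_t(q)-qu$. At a leaf we require $D_t(q)=qR(t)$, so all gaps there are zero.

Supergradients are taken relative to $[0,1]$. Thus $u\in\partial D_t(q)$ exactly when $q$ maximizes $D_t(r)-ur$ over $r\in[0,1]$.

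## 3 The $\mathsf{PriceScaling}$ planning algorithm

Fix $C\ge1$, $\varepsilon\in(0,1/2]$ and $\gamma\in(0,1]$, and put $\Gamma=\gamma^{-2}\log^5(C/(\varepsilon\gamma))$.

**Theorem 3.1.** *There is a planner $\hat\pi$ of cost $(HC/(\varepsilon\gamma))^{O(\Gamma)}$ such that, for every environment and base policy, $\hat\pi$ is $(1+\gamma)C$-covered and*
$$J(\hat\pi)\ge J(\pi)-\mathbb P^\pi\Big[\max_hL_h^\pi>C\Big]-\varepsilon\qquad\text{for every }\pi.$$
*In particular, $\hat\pi$ is within $\varepsilon$ of every $C$-covered policy.*

Appendix B derives the theorem from the following statement about trees, by lazily sampling candidate actions and observations.

**Proposition 3.2.** *On any tree of depth $d$, $\mathsf{PriceScaling}$ defines a random flow $\hat x\le1+\gamma$ with root value $1/C$. For every flow $x^*\le1$ with the same root value, $C\,\mathbb E_{\rm root}[(x^*-\hat x)R]$ has expectation at most $\varepsilon/2$. Any one value $\hat x(t)$ can be computed with $(dC/(\varepsilon\gamma))^{O(\Gamma)}$ operations and reward queries.*

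The algorithm has $K=\lceil\log_2(4/\varepsilon)\rceil$ phases and uses the parameters
$$\sigma=\frac{\gamma}{2K},\qquad \kappa=\frac{\sigma}{32},\qquad \zeta=\frac{\varepsilon}{8C\cdot12^K},\qquad \xi=\frac{\zeta}{5d}.$$
Let $n$ be the least positive integer with $\sqrt n\ge96(1+2/\kappa)B$, where $B=\ln(3n/\zeta)$. Then $Kn=O(\Gamma)$.

After $k$ phases we will have a $((1+\sigma)^k,2^{-k},12^k\zeta)$-table. We describe a single phase, starting from an $(A,\delta,z)$-table. Throughout, $1\le A\le2$ and $\zeta\le\min\{z,\delta/16\}$. Set
$$w=(1+2/\kappa)\delta,\qquad\alpha=\frac1{w\sqrt{8n}}.$$

The basic step starts from a table certificate $(x,v,\psi)$ at a node $s$. It routes mass downward according to proposed probabilities $p(t)$ of choosing $t_1$. It continues while the table's prices remain in the *window* $W(t)=[v(t)-w,\,v(t)+w]$.

> **Algorithm 1** $\mathsf{Round}(s,(x,v,\psi),p)$
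>
> Hand $(x,v,\psi)$ to $s$. A node $t$ that is handed a table certificate $c$ of mass $q$, with price in $W(t)$, proceeds as follows.
>
> 1. If $t$ is a leaf, stop with $c$.
> 2. Choose table certificates at $t_1,t_2$ whose join $c^+$ has mass $q$.
> 3. If the price of $c^+$ is outside $W(t)$, stop with a mixture of $c$ and $c^+$ whose price is an endpoint of $W(t)$.
> 4. At a chance node, hand the chosen certificates to the children if their prices lie in $W(t_1)$ and $W(t_2)$ respectively. Otherwise stop with $c^+$.
> 5. At a decision node, let $I_j$ be the set of masses of table certificates at $t_j$ with price in $W(t)$. Let $p'(t)$ be the point closest to $p(t)$ among those $r\in[0,1]$ with $2qr\in I_1$ and $2q(1-r)\in I_2$. Hand the children table certificates with these masses and with prices in $W(t)$.
> 6. If $p'(t)\ne p(t)$, make one child stop at once with a table certificate of its assigned mass. Either the child that received less than proposed stops at price $v(t)-w$, or the child that received more stops at price $v(t)+w$.

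These steps can always be carried out. In step 2, at a chance node, give both children mass $q$. At a decision node, maximize $D_{t_1}(q_1)+D_{t_2}(q_2)$ subject to $q_1+q_2=2q$, and use a Lagrange multiplier as the common price. If we reach step 5, this split is feasible there.

Each $I_j$ is a closed interval. The price $v(t)-w$ is a supergradient at its right endpoint, and $v(t)+w$ is a supergradient at its left endpoint. If $p'(t)\ne p(t)$, then $q>0$ and one of these endpoints prevents further movement toward $p(t)$. This justifies step 6.

Every path from $s$ meets exactly one *stopping node*. We call the nodes above it *active*. The masses at active nodes, continued by the flows of the stopping certificates, form a flow bounded by $A$.

Define $V(t)$ at a stopping node to be its price minus $v(t)$. Extend $V$ upward by averaging, with weights $(\frac12,\frac12)$ at chance nodes and $(p'(t),1-p'(t))$ at decision nodes. Then $|V|\le w$. Step 6 ensures that mass is diverted only toward the child with the larger value of $V$. So at every active decision node,

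$$p(t)V(t_1)+(1-p(t))V(t_2)\le V(t).\tag{2}$$

> **Algorithm 2** $\mathsf{Refine}(s,\bar q)$
>
> 1. Let $q=\bar q/(1+\sigma)$, and take a table certificate $(x,v,\psi)$ at $s$ of mass $q$.
> 2. If $\sigma\psi\ge2\delta q$, return $((1+\sigma)x,\,v)$.
> 3. Set $p_1\equiv1/2$. For $i=1,\dots,n$:
>    - Run $\mathsf{Round}(s,(x,v,\psi),p_i)$, obtaining a flow $x_i$ and values $V_i$.
>    - Estimate $V_i$ to accuracy $\xi$ by sampling paths, obtaining $\hat V_i\in[-w,w]$.
>    - At each active decision node, multiply the proposed probability of $t_j$ by $\exp(\alpha\hat V_i(t_j))$ and normalize. Leave other nodes unchanged. This defines $p_{i+1}$.
>    - Define a price function $v_i$ with $v_i(s)=v(s)+\hat V_i(s)$. From an active chance node $t$ to $t_j$, its increment is $v(t_j)-v(t)+\hat V_i(t_j)-\frac12(\hat V_i(t_1)+\hat V_i(t_2))$. Below a stopping node, it has the same increments as that node's price function.
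> 4. With weights $\omega_i\propto(1+1/n)^{-i}$ summing to one, set $x'=\sum_i\omega_ix_i$ and $v'=\sum_i\omega_iv_i+\delta/8$.
> 5. Return $\big((1+\sigma)((1-\kappa)x'+\kappa x),\;v'\big)$.

These objects are defined on whole subtrees, but we will evaluate them only where they are needed. The next three lemmas assume that all estimates have the stated accuracy. Write $Y=R-v$.

**Lemma 3.3 (Gaps at stopping nodes).** *The certificate $(y,g,\phi)$ at any stopping node $t$ has gap at most $\kappa\big(\phi+\mathbb E_t[y|Y|]\big)+2z$.*

*Proof.* Consider a good certificate $(y,g,\phi)$ at any node $t$. Let $r$ be its mass and $e$ its gap, and put $\rho=g(t)-v(t)$ and $m=\phi+\mathbb E_t[y|Y|]$. Since $\mathbb E_t[yv]=rv(t)$,

$$e=r\rho+\phi-\mathbb E_t[yY],\qquad\text{so}\qquad|e-r\rho|\le m.\tag{3}$$

We claim that

$$|\rho|\ge w\quad\Longrightarrow\quad e+\delta r\le\kappa m+2z.\tag{4}$$

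Goodness gives $e+\delta r\le2\delta r+z$. If $\rho\ge w$, then $wr-m\le e\le\delta r+z$. Hence $2\delta r\le\kappa(m+z)$, and (4) follows. If $\rho\le-w$, then $e+\delta r\le m-2\delta r/\kappa$. Either this is negative or $2\delta r\le\kappa m$, and (4) follows in both cases.

Stops in step 1 have gap zero, and (4) covers stops in steps 3 and 6. For a stop in step 4, (4) applies to one child, say $t_1$. The other child has gap at most $\delta r+z$. With $m_j$ denoting the value of $m$ at $t_j$, the join has gap at most
$$\tfrac12(\kappa m_1+3z)\le\kappa\,\tfrac{m_1+m_2}{2}+2z,$$
as required. ∎

Let $T_i$ be the stopping node of round $i$ on a uniformly random path from $s$. Write $g_i$ and $\phi_i$ for the second and third components of its certificate, and set $\psi'=\sum_i\omega_i\mathbb E_s[\phi_i]\ge0$.

**Lemma 3.4 (The averaged price function).** $\Psi_s(v')\le\psi'+\zeta$.

*Proof.* Write $\Delta$ for an increment of $V_i$ along the path, and let $\Lambda_i$ be the sum of these increments at active decision nodes. We have $g_i(T_i)=v(T_i)+V_i(T_i)$. The function $v_i$ reproduces the initial value of $v+V_i$ to within $\xi$, and each of its increments at chance nodes to within $2\xi$. Therefore, at the leaf,

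$$g_i-v_i\le\Lambda_i+(2d+1)\xi.\tag{5}$$

Let $\mathbb P_i$ be the law of the path when all decisions follow the proposal $p_i$. Let $e^{\ell_i}$ be its density with respect to the uniform law. By (2), $V_i$ stopped at $T_i$ is a $\mathbb P_i$-supermartingale with values in $[-w,w]$. So $(w-V_i)^2$ lies in $[0,4w^2]$, and each of its conditional expected increments is at least the conditional expectation of $\Delta^2$.

Put $b(t)=\mathbb E_{\mathbb P_i}[\Delta^2\mid t]/(8w^2)$ at active decision nodes, and $b(t)=0$ elsewhere. Let $S_i$ be the sum of $b$ along the path. From any node, the $\mathbb P_i$-expected remaining sum is at most $1/2$. Let $F$ be the maximum, over nodes, of the expected exponential of the remaining sum. For nonnegative numbers $b_j$,
$$\exp\Big(\sum_jb_j\Big)\le1+\sum_jb_j\exp\Big(\sum_{l\ge j}b_l\Big).$$
Taking conditional expectations gives $F\le1+F/2$, as in Khas'minskii's lemma. Thus $\mathbb E_s[e^{\ell_i+S_i}]\le2$. The variable
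$$X=\max\{\ell_1+S_1,\dots,\ell_n+S_n,\ \ell_{n+1}\}$$
therefore satisfies $\mathbb E_s[e^X]\le2n+1$. It is nonnegative because $\ell_1=0$.

At an active decision node, $\alpha|\Delta|\le1$ and (2) give
$$\ln\mathbb E_{\mathbb P_i}[e^{\alpha\Delta}\mid t]\le\alpha^2\,\mathbb E_{\mathbb P_i}[\Delta^2\mid t]=b(t)/n.$$
The update therefore changes the log probability of the chosen child by at least $\alpha\Delta-b(t)/n-2\alpha\xi$. Summing along the path,
$$\alpha(\Lambda_i-2d\xi)\le\ell_{i+1}-\ell_i+\frac{S_i}n\le\Big(1+\frac1n\Big)(X-\ell_i)-(X-\ell_{i+1}).$$
Multiply by $(1+1/n)^{-i}$ and sum over $i$. The right side telescopes to at most $X$, and the multipliers sum to at least $n/2$. Hence
$$\sum_i\omega_i\Lambda_i\le\frac{6wX}{\sqrt n}+2d\xi\le\frac{\delta X}{16B}+2d\xi.$$

Combining this with (5) and $(4d+1)\xi\le\zeta\le\delta/16$, we find $\sum_i\omega_i(g_i-v_i)\le\delta/8+(X-B)_+$. Consequently
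$$(R-v')_+\le\sum_i\omega_i(R-g_i)_++(X-B)_+.$$
The first term has expectation at most $\psi'$. The second has expectation at most $(2n+1)e^{-B}\le\zeta$. ∎

**Lemma 3.5 (Halving the gap).** *The pair $(\bar x,\bar v)$ returned by $\mathsf{Refine}(s,\bar q)$ satisfies $\bar x(s)=\bar q$, $\bar x\le(1+\sigma)A$, and*
$$\bar q\,\bar v(s)+\Psi_s(\bar v)-\mathbb E_s[\bar xR]\le\delta\bar q/2+9z.$$

*Proof.* The first two claims hold by construction. For the third, note that multiplying the flow in a triple $(y,g,\phi)$ by $1+\sigma$ changes its gap from $e$ to

$$(1+\sigma)e-\sigma\phi.\tag{6}$$

If the algorithm returns in step 2, this is at most $(1+\sigma)(\delta q+z)-2\delta q\le2z$, and we are done.

Otherwise $\psi<2\delta q/\sigma$. By the definition of $V_i$,
$$qV_i(s)=\mathbb E_s[x_i(T_i)V_i(T_i)].$$
Together with (3), this shows that $q(v(s)+V_i(s))+\mathbb E_s[\phi_i]-\mathbb E_s[x_iR]$ is the expected gap at $T_i$. Apply Lemma 3.3 and average over rounds:

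$$qv'(s)+\psi'-\mathbb E_s[x'R]\le\frac{\delta q}8+\zeta+\kappa\big(\psi'+\mathbb E_s[x'|Y|]\big)+2z.\tag{7}$$

The old certificate controls the remaining expectation. Since $x'\le2$ and $\mathbb E_s[Y_+]\le\psi$,
$$\mathbb E_s[x'|Y|]\le4\psi-\mathbb E_s[x'Y].$$
Its goodness also gives $\mathbb E_s[xY]\ge-\delta q-z$. Let $x''=(1-\kappa)x'+\kappa x$. Because $x$ and $x'$ have equal mass,
$$\mathbb E_s[x''R]=\mathbb E_s[x'R]+\kappa\,\mathbb E_s[xY]-\kappa\,\mathbb E_s[x'Y].$$
When we substitute into (7), the terms involving $\mathbb E_s[x'Y]$ cancel:
$$
\begin{aligned}
qv'(s)+\psi'-\mathbb E_s[x''R]&\le\frac{\delta q}8+4\kappa\psi+\kappa\delta q+\kappa\psi'+3z+\zeta\\
&\le\frac{\delta q}2+\kappa\psi'+4z.
\end{aligned}
$$
Now apply (6). Since $(1+\sigma)\kappa\le\sigma$, the terms involving $\psi'$ on the right have a nonpositive sum. This leaves
$$\bar qv'(s)+\psi'-\mathbb E_s[\bar xR]\le\delta\bar q/2+8z.$$
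Lemma 3.4 completes the proof. ∎

*Proof of Proposition 3.2.* **Building the tables.** At internal nodes, the initial table has $D_s(q)=q$, constant flows, and constant price functions. It is a $(1,1,\zeta)$-table.

In each phase, define $(\bar x_j,\bar v_j)=\mathsf{Refine}(s,j/Z)$ for every internal node $s$ and $j=0,\dots,Z$. The integer $Z$ is chosen below. By sampling, obtain $\psi_j\in[\Psi_s(\bar v_j),\Psi_s(\bar v_j)+\zeta]$. The new table has
$$D_s(q)=\min_j\{q\,\bar v_j(s)+\psi_j\}.$$

For $0<q<1$, each $u\in\partial D_s(q)$ is a convex combination of slopes of minimizing lines. The same combination of the $\bar v_j$ has price $u$ and $\Psi_s\le D_s(q)-qu$. At $q=0$ we may also need to add a nonnegative constant, which does not increase $\Psi_s$. At $q=1$ we may need to subtract one, which increases $\Psi_s$ by at most that constant. The bound holds in both cases.

For the flow, take $j=\lceil qZ\rceil$ and scale $\bar x_j$ down to mass $q$. If all $|\bar v_j|\le G$, then Lemma 3.5 bounds the gap by $\delta q/2+10z+(G+2)/Z$. Taking $Z=\lceil(G+2)/\zeta\rceil$ gives a $((1+\sigma)A,\delta/2,12z)$-table.

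**Magnitudes.** Suppose the stored price functions of one phase are bounded by $G\ge1$. In step 1 of $\mathsf{Refine}$, use the price function of a minimizing line. In step 2 of $\mathsf{Round}$, use prices in $[-G,G]$, which is possible because each $D_t$ is $G$-Lipschitz.

Every price that we request from the table then has magnitude at most $G+w$, and the corresponding function is bounded by $3G+w$. Also $|g_i-v_i|\le(d+2)w$. The new stored functions are therefore bounded by $3G+(d+3)w+1$. Since $K=O(\log(1/\varepsilon))$, both $G$ and $Z$ remain polynomial in $P=dC/(\varepsilon\gamma)$.

These bounds hold even if some estimates are inaccurate. So do all statements about the masses and upper bounds of flows.

**Cost.** Arrange the quantities in layers. Each round contributes its masses and stopping decisions, then its estimates $\hat V_i$, then $p_{i+1}$. Each phase ends with the values of $\bar x_j$ and $\bar v_j$, followed by the numbers $\psi_j$. There are $O(Kn)=O(\Gamma)$ layers.

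Each estimate concerns the mean of a polynomially bounded variable determined by one sampled path. There are at most $4^dP^{O(1)}$ estimates in all. Give each its own random coins, and apply Hoeffding's inequality conditionally on the earlier layers. With $P^{O(1)}$ samples per estimate, all are accurate with probability at least $1-\varepsilon/8$.

A mass, stopping decision, flow value or price value is found by walking down a single path. Each step of the walk manipulates piecewise linear functions with at most $Z+1$ pieces. Thus every quantity is computed from $P^{O(1)}$ quantities in earlier layers, using $P^{O(1)}$ operations. Evaluating on demand and storing the results costs $P^{O(\Gamma)}$.

**Value.** Let $\hat x$ be the flow of mass $1/C$ at the root in the final table. It is bounded by $(1+\sigma)^K\le1+\gamma$. If all estimates are accurate, (1) gives
$$C\,\mathbb E_{\rm root}[(x^*-\hat x)R]\le2^{-K}+C\,12^K\zeta\le3\varepsilon/8.$$
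Otherwise the left side is at most one. ∎

## 4 The coverage benchmark

We now show that Theorem 3.1 yields the optimal regret under reward error. Let $R^*\in[0,1]$ be an unobserved true reward, and let $J^*(\pi)=\mathbb E^\pi[R^*]$. The competitor needs only a bounded coverage coefficient, which is weaker than a bounded likelihood ratio.

**Corollary 4.1 (Multi-turn alignment).** *Given $C\ge1$ and $\eta\in(0,1/2]$, there is a planner $\hat\pi$ of cost $(H/\eta)^{O(\log^5(1/\eta))}$ with the following property. Whenever $\mathbb E^\mu[(R-R^*)^2]\le\eta^2$,*
$$J^*(\pi)-J^*(\hat\pi)\le5\eta\sqrt C\qquad\text{for every }\pi\text{ with }\chi(\pi)\le C.$$

*Proof.* We may assume $5\eta\sqrt C<1$, since otherwise $\mu$ suffices. Set $\beta=\eta/(2\sqrt C)$. Append a fictitious turn in which the base policy picks $u$ uniformly from $[0,1]$, and use the reward $(R-2u+2)/3$. Apply Theorem 3.1 with coverage $1/\beta$, $\gamma=1$ and $\varepsilon=\eta\sqrt C/3$. The ratio of coverage to accuracy is $6/\eta^2$, which gives the stated cost.

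Extend $\pi$ by choosing $u$ uniformly from $[0,\min\{1,\beta L^\pi\}]$. Then $\mathbb E^\pi[2u]\le\beta C$, and the final likelihood ratio is $\max\{L^\pi,1/\beta\}$. The process $L_h^\pi$ is a submartingale under $\mathbb P^\pi$. By Doob's inequality, the ratio ever exceeds $1/\beta$ with probability at most $\beta C$.

Let $\hat L$ be the planner's likelihood ratio on the original $H$ turns. Given those turns, its choice of $u$ has density at most $2/(\beta\hat L)$. Hence $\mathbb E^{\hat\pi}[2u]\ge\beta\chi(\hat\pi)/2$, and Theorem 3.1 gives
$$J(\hat\pi)-\tfrac\beta2\chi(\hat\pi)\ge J(\pi)-4\beta C-\eta\sqrt C.$$
By Cauchy–Schwarz, $|J(\pi')-J^*(\pi')|\le\eta\sqrt{\chi(\pi')}$ for every $\pi'$. Therefore
$$J^*(\pi)-J^*(\hat\pi)\le2\eta\sqrt C+4\beta C+\Big(\eta\sqrt{\chi(\hat\pi)}-\tfrac\beta2\chi(\hat\pi)\Big).$$
The last term is at most $\eta^2/(2\beta)=\eta\sqrt C$, and $4\beta C=2\eta\sqrt C$. ∎

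Huang et al. (2025, Proposition 2.3) show that worst-case regret of order $\eta\sqrt C$ is necessary already for one turn, at any computational cost. So the best achievable regret does not grow with the horizon. The following examples explain the other features of our guarantee.

**Observation 4.2.** *Following the best simulated trajectory can fail even with an exact reward model.*

Let $\mu$ be uniform over two actions. The first pays $0.9$. The second pays $1$ with probability $0.1$, and $0$ otherwise. The best of $N$ simulations uses the second action with probability tending to one. Its regret against a $2$-covered policy tends to $0.8$.

**Observation 4.3.** *Matching the predicted reward of every covered policy gives no guarantee on true reward.*

Let one action have base probability $\eta^2$, with $R=1$ and $R^*=0$. Let every other action have $R=R^*=0.9$. The reward error is $\eta$. A planner that chooses the rare action is optimal for $R$, yet has true regret almost $0.9$ against $\mu$ itself. Corollary 4.1 depends on the planner's own ratio being within a constant factor of the competitor's.

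**Observation 4.4.** *The cost in Theorem 3.1 cannot be made polynomial. With $H,C,1/\varepsilon\le N$, coming within $\varepsilon$ of every $C$-covered policy requires $N^{\Omega(\log N)}$ calls in the worst case.*

The construction and proof are in Appendix A. Taking $R^*=R$ and $\eta=\varepsilon/(5\sqrt C)$ shows that the cost in Corollary 4.1 cannot be made polynomial either.

## 5 Conclusion

$\mathsf{PriceScaling}$ competes with all covered policies while remaining covered itself, with only sampling access to the base policy and the environment. As a result, multi-turn inference-time alignment has the same optimal regret as the single-turn problem, up to a constant. This regret is attainable at quasi-polynomial cost, and not at polynomial cost.

**Limitations and Future Work.** The algorithm needs a simulator that can be restarted from earlier histories. Its constants and exponents are far too large for direct use. The exponent in our upper bound is the fifth power of a logarithm, while the lower bound has the first power, and we have not determined the correct one. The exponent also grows as $\gamma^{-2}$. We leave open whether quasi-polynomial cost is possible with no slack in the coverage constraint.

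## A A hard family of environments

Let $k\ge1$, let $m\ge4$ be even, and set
$$T=2km^2,\qquad H=1+k(T+1),\qquad C=2^{k+1},\qquad\varepsilon=2^{-k-4}.$$
We show that at least $\frac12(\sqrt m/5)^k$ reward queries are necessary. Observation 4.4 follows by taking $k=\lfloor\log_2N\rfloor-4$ and $m=\Theta(\sqrt N/\log N)$.

**Construction.** The base policy is uniform on $\{0,1\}$, and observations are uniform on $\{0,\dots,m-1\}$. Only the reward is unknown. We draw it at random by dividing the history tree into *blocks* of $T+1$ turns, each of type $0$ or $1$.

Each history in a block carries a hidden vector of $m$ bits, indexed from $0$. The initial vector is uniform among those with $m/2$ ones. Each history in the first $T$ turns also carries an independent fair bit $f$. For its child under action $a$ and observation $o$, define
$$\iota=\begin{cases}f\oplus a&\text{in a block of type }1,\\ f\oplus(o\bmod2)&\text{in a block of type }0.\end{cases}$$
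The child's vector is obtained by overwriting coordinates $0$ and $1$ with coordinate $\iota$, and then applying an independent uniform permutation. This is the Moran process of population genetics. In the last turn, observation $o$ leads to an *exit* labeled by coordinate $o$ of the current vector.

An exit of a level-$j$ block starts a level-$(j-1)$ block whose type is the exit's label. The exit labels of level-$1$ blocks are the rewards. In the first turn of the episode, a uniformly random action $\theta$ leads to level-$k$ blocks of type $1$. The other action leads to level-$k$ blocks of type $0$.

**Values.** Let $y$ be the fraction of ones in the current vector. In a block of type $0$, $y$ is a martingale under every policy, so the exit label is $0$ with probability $1/2$. After the wrong first action, every policy therefore has value at most $1-2^{-k}$.

In a block of type $1$, the next fraction $y_a$ depends only on the action, and its mean over the two actions is $y$. Consider choosing $a$ with probability $y_a/(2y)$. Over the block this has likelihood ratio $2y_{\rm end}\le2$. It reaches label $0$ with probability $2\,\mathbb E^\mu[y_{\rm end}(1-y_{\rm end})]$.

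On average over the construction, coordinates $0$ and $1$ differ with conditional probability $2y(1-y)m/(m-1)$. When they do, $y$ moves by $\pm1/m$. Each turn under $\mu$ thus multiplies the mean of $y(1-y)$ by $1-2/(m(m-1))$. The probability of label $0$ is at most $e^{-4k}$.

Let the competitor play $\theta$, use this rule in blocks of type $1$, and follow $\mu$ elsewhere. It is $C$-covered, and its average value is at least $1-ke^{-4k}\ge1-2^{-k-3}$.

**Queries.** We reveal the construction lazily. A *request* to a block asks for one exit label, so reward queries are requests at level $1$. A block may *ask* once for its own type. This makes one request to its parent block, or reveals $\theta$ if the block is at level $k$.

To answer a request, trace the relevant coordinate backward, drawing permutation values as needed. If the trace meets a coordinate that was traced before, reuse its value. A child's $\iota$ is needed only when undoing its permutation leads to coordinate $0$ or $1$. If no child of the same history has its $\iota$ determined, it is a fair bit under either type, and we draw it without asking. If a sibling's $\iota$ is determined and this child's is not, the block asks for its type, which then determines $f$. This procedure generates the correct distribution.

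Consider the $j$th request to a block that has not yet asked. Each earlier request leaves the current path at most once, so at most $j-1$ steps of the path have a determined sibling. At each such step, a fresh permutation value is uniform among at least $m-j+1$ possibilities. For $j\le\sqrt m$, the conditional probability of asking is therefore at most
$$\frac{2(j-1)}{m-j+1}\le\frac4{\sqrt m}.$$
The number of blocks at a level that receive more than $\sqrt m$ requests is at most $1/\sqrt m$ times the number of requests at that level. So the expected number of requests is multiplied by at most $5/\sqrt m$ from each level to the next.

With at most $\frac12(\sqrt m/5)^k$ queries, $\theta$ remains unrevealed before the first action with probability at least $1/2$. That action is then wrong with probability at least $1/4$ overall. The average regret is at least $2^{-k-2}-2^{-k-3}>\varepsilon$. ∎

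## B Additional proofs

*Proof of Theorem 3.1.* **The sampled tree.** Let $N$ be the least power of two with $N\ge(4HC/\varepsilon)^2$, and let $M$ be a power of two chosen below. At each history, draw $N$ independent candidate actions from $\mu$. For each candidate, draw $M$ independent observations. Encode the choice of candidate by $\log_2N$ levels of decision nodes, and the choice of observation by $\log_2M$ levels of chance nodes.

This tree has depth $d=H\log_2(NM)$. On average over the tree, a uniform path has law $\mathbb P^\mu$. Samples are drawn only when needed, so a reward query costs at most $2H+1$ calls.

**The planner.** Follow the flow $\hat x$ of Proposition 3.2 to select a candidate, and play it. After receiving the real observation, choose one of the candidate's $M$ observation slots uniformly. If the slot has not been sampled, fill it with the real observation and continue from there. Otherwise declare a *collision* and follow $\mu$ for the rest of the episode.

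The total cost is $Q\le(dC/(\varepsilon\gamma))^{O(\Gamma)}$, and a collision has probability at most $HQ/M$. Since $\log Q$ depends on $M$ only through $\log\log M$, we can make this at most $\varepsilon/4$ with $\log M$ polynomial in $HC/(\varepsilon\gamma)$. This gives the stated cost. A real observation has the same law as an unsampled slot. Until a collision, the episode can therefore be coupled with following $\hat x$ in the sampled tree.

**Coverage.** Compare the planner with a process that performs the same computations but chooses uniformly at decision nodes. Candidates at each new real history are fresh samples from $\mu$, so this process has trajectory law $\mathbb P^\mu$. The likelihood ratio of the two processes, including their internal randomness, is $C\hat x(t)$, where $t$ is the last node reached. It is at most $(1+\gamma)C$. The same bound holds for their trajectory laws.

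**Value.** Fix $\pi$. Let $\tilde L$ be its likelihood ratio process, set to zero from the first time it exceeds $C$. Under $\mathbb P^\mu$ this is a supermartingale in $[0,C]$, and
$$\mathbb E^\mu[\tilde L_HR]\ge J(\pi)-\mathbb P^\pi\Big[\max_hL_h^\pi>C\Big].$$

At a history $s$ of the sampled tree, let $\bar L(s)$ be the mean of $\tilde L$ over its $N$ candidates. Put $\lambda(s)=\min\{1,\tilde L(s)/\bar L(s)\}$, with $\lambda(s)=1$ if $\bar L(s)=0$. Multiply $\tilde L/C$ by $\lambda(s)$ everywhere below $s$, for each $s$.

The resulting function lies in $[0,1]$ and does not depend on the latest observation. At each history it is at least its mean over the candidates. Raising values from the top down, we obtain a flow $x^*\le1$ with root value $1/C$ that dominates it.

Let $s_1,\dots,s_H$ be the histories at which actions are taken along a uniform path. Take expectations over both the tree and the path. The loss caused by the factors $\lambda$ is at most
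$$\sum_{h=1}^H\mathbb E\big[\tilde L_H(1-\lambda(s_h))\big]\le\sum_{h=1}^H\mathbb E\big(\bar L(s_h)-\tilde L(s_h)\big)_+\le\frac{HC}{\sqrt N}\le\frac\varepsilon4.$$
The first inequality uses the supermartingale property after turn $h$. The second holds because, given $s_h$, the variable $\bar L(s_h)$ has mean at most $\tilde L(s_h)$ and variance at most $C^2/N$.

The expectation of $C\,\mathbb E_{\rm root}[x^*R]$ is thus at least $\mathbb E^\mu[\tilde L_HR]-\varepsilon/4$. Proposition 3.2 loses a further $\varepsilon/2$, and collisions lose at most $\varepsilon/4$. ∎
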